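# Failure Sets of the Boundary Criterion for Calmness in Banach Spaces

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49J52, 90C31, 46B22, 28A75.

*Key words and phrases.* calmness, Clarke regularity, boundary of the subdifferential, purely unrectifiable sets, Radon–Nikodým property.

**Abstract**

In finite dimensions, a Clarke regular Lipschitz inequality is calm wherever zero is not a boundary point of the subdifferential. Henrion and Jourani found a function on $\ell^1$ for which this criterion fails at the origin. We ask on which sets it can fail. A separable Banach space turns out to have the Radon–Nikodým property if and only if all its failure sets are purely unrectifiable. In $\ell^p$ ($1\le p<\infty$) and $L^p[0,1]$ ($1<p<\infty$), the compact failure sets are exactly the compact purely unrectifiable sets, up to a bi-Lipschitz change of variables arbitrarily close to the identity. We determine the separable spaces with the bounded approximation property in which this description is valid. In every separable Banach space of infinite dimension, the criterion can fail along a whole arc on which the function is strictly increasing.

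## 1 Introduction

A locally Lipschitz function $f$ on a real Banach space $X$ defines the constraint mapping $M_f(y):=\{x\in X\mid f(x)\le y\}$. This mapping is *calm* at $(\bar y,\bar x)$, where $\bar y=f(\bar x)$, if there are $L,\varepsilon>0$ with

$$d(x,M_f(\bar y))\le L|y-\bar y|\qquad\forall y\in(\bar y-\varepsilon,\bar y+\varepsilon)\quad\forall x\in M_f(y)\cap B(\bar x,\varepsilon).\tag{1}$$

The classical sufficient condition is $0\notin\partial^cf(\bar x)$, with $\partial^c$ denoting Clarke's subdifferential. Henrion and Outrata [10] showed that, if $X$ has finite dimension and $f$ is Clarke regular at $\bar x$, this can be relaxed to

$$0\notin\operatorname{bd}\partial^cf(\bar x).\tag{2}$$

Henrion and Jourani [9] proved that (2) implies (1) for convex functions on any Banach space. They also constructed a Lipschitz function on $\ell^1$ which is regular at the origin and satisfies (2) but not (1) there ([9], Example 3.8).

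For convex functions, (2) was later found to characterize the stability of error bounds under perturbations ([13], [14]). Without convexity, related results in Banach spaces use hypotheses which are uniform over all directions, such as subsmoothness [19] or a positive steepest descent rate [17]. The estimates for merely regular functions in [15] are finite dimensional. On the negative side, we know of no result going beyond the failure at one point. It is therefore natural to consider the *failure set*

$$E(f):=\{\bar x\in X\mid f\text{ is regular at }\bar x\text{, (2) holds and (1) does not}\}$$

and to ask: *which sets arise in this way?*

At each point of $E(f)$, the function increases at a linear rate along every ray. Strict local minimizers in a separable space form a countable set, so one might expect $E(f)$ to be countable as well. Almost every right-hand side $\bar y$ would then be safe. This is false in every separable space of infinite dimension. A failure set can be homeomorphic to any compact metric space, and it can be an arc which meets each level $\bar y\in[0,1]$ (Corollary 5.7).

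The actual restriction is metric, and it depends on the space. For separable $X$, all failure sets are purely unrectifiable if and only if $X$ has the Radon–Nikodým property (Theorem 4.2). In $c_0$, every compact metric space has a bi-Lipschitz copy which is a failure set. In $\ell^1$, and more generally in $\ell^p$ ($1\le p<\infty$) and $L^p[0,1]$ ($1<p<\infty$), a compact subset has such a copy exactly when it is purely unrectifiable. Theorem 5.5 identifies the separable infinite dimensional spaces with the bounded approximation property for which the same holds. The necessary conditions use regularity only at the points of $E(f)$. The functions we construct are globally Lipschitz and regular everywhere.

## 2 Notation

$X$ and $Z$ are real Banach spaces. Closed balls in a space and in its dual are written $B(x,r)$ and $B^*(x^*,r)$. Boundaries and interiors refer to the norm topology. We write $f'(x;h)$ and $f^0(x;h)$ for the usual and for Clarke's directional derivative, and $f$ is *regular* at $x$ if they exist and agree for all $h$ (see [7]).

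The Lipschitz constant of a map $\varphi$ is $\operatorname{Lip}\varphi$. The infimum of its Lipschitz constants on neighborhoods of $z$ is $\operatorname{lip}\varphi(z)$. If $\operatorname{lip}\varphi\le L$ on a segment, then $\varphi$ is $L$-Lipschitz on that segment. The *distortion* of a bi-Lipschitz map is $\operatorname{Lip}\varphi\cdot\operatorname{Lip}\varphi^{-1}$. We put $K_\delta:=\{z\mid d(z,K)<\delta\}$. An *exhausting sequence* is an increasing sequence of finite dimensional subspaces with dense union.

A metric space $K$ is *purely unrectifiable* if $\mathcal H^1(\gamma(C))=0$ for every $C\subseteq\mathbb R$ and every Lipschitz map $\gamma:C\to K$. Here $\mathcal H^1$ is the one dimensional Hausdorff measure. This property is a bi-Lipschitz invariant.

$X$ has the *Radon–Nikodým property* (RNP) if and only if all Lipschitz maps $\mathbb R\to X$ are differentiable almost everywhere ([6], Chapter 5). $Z$ has the *bounded approximation property* (BAP) if, for some $\lambda$, its identity can be approximated uniformly on each compact set by finite rank operators of norm at most $\lambda$.

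## 3 Failure sets and the directions of their chords

We begin with a necessary condition. It says that, after a countable decomposition, the short chords of a failure set stay away from any given finite dimensional subspace. We shall use the evident fact that (1) holds at a *sharp local minimizer*, that is, if $f(x)\ge f(\bar x)+\alpha\|x-\bar x\|$ near $\bar x$ for some $\alpha>0$.

**Lemma 3.1** *Let $f:X\to\mathbb R$ be locally Lipschitz.*

1. *For each $x\in E(f)$ there is $\alpha>0$ such that $f'(x;h)\ge\alpha\|h\|$ for all $h$.*
2. *One can write $E(f)=\bigcup_nE_n$ in such a way that, for each finite dimensional subspace $V$, there are decompositions $E_n=\bigcup_{m\ge n}E_{n,m}$ with*
$$\|x-y\|\le(1+n^2)\,d(x-y,V)\qquad\text{for }x,y\in E_{n,m},\ \|x-y\|\le\tfrac1{2m}.\tag{3}$$

*In particular, $E(f)$ meets each finite dimensional affine subspace in an at most countable set.*

**Proof.** If $0\notin\partial^cf(x)$, there are a unit vector $h$ and $\alpha>0$ with $f(z+th)\le f(z)-\alpha t$ for $z$ near $x$ and small $t>0$. For $f(z)>f(x)$, the choice $t=(f(z)-f(x))/\alpha$ gives (1). Thus $0\in\operatorname{int}\partial^cf(x)$ for $x\in E(f)$, and regularity yields the first assertion.

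Let $E_n$ consist of those $x\in E(f)$ for which $f$ is $n$-Lipschitz on $B(x,1/n)$ and $f'(x;\cdot)\ge\frac2n\|\cdot\|$. Let $E_{n,m}$ consist of those $x\in E_n$ for which

$$f(x+v)\ge f(x)+\|v\|/n\qquad\forall v\in V\cap B(0,1/m).$$

The difference quotients of $f$ at $x$ converge uniformly on the compact unit sphere of $V$, so these sets cover $E_n$. For $x,y$ as in (3), write $y-x=v+w$ with $v\in V$ and $\|w\|=d(x-y,V)$. Then $\|v\|\le1/m$, and

$$f(y)\ge f(x+v)-n\|w\|\ge f(x)+\|v\|/n-n\|w\|.$$

Adding the same inequality with $x$ and $y$ exchanged gives $\|v\|\le n^2\|w\|$, which proves (3). By (3), the intersection of $E_{n,m}$ with a translate of $V$ is uniformly discrete, hence countable. ■

The sufficient condition is a uniform version of (3).

**Definition 3.2** *A set $S\subseteq X$ is* evasive *if there is $c\in(0,1]$ such that each finite dimensional subspace $V$ admits some $\delta>0$ with*

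$$d(x-y,V)\ge c\|x-y\|\qquad\text{for }x,y\in S,\ \|x-y\|\le\delta.\tag{4}$$

It suffices to check (4) along one exhausting sequence $(V_k)$. Indeed, given $V$, there is $k$ with $d(v,V_k)\le\frac c4\|v\|$ on $V$. Then $d(w,V)\ge d(w,V_k)-\frac c2\|w\|$ for all $w\in X$.

**Lemma 3.3** *Let $X$ be separable, let $P\subseteq X$ be nonempty, compact and evasive, and let $g:P\to\mathbb R$ satisfy $\operatorname{Lip}g\le1/2$. Then $g$ has a Lipschitz, everywhere regular extension $f:X\to\mathbb R$ such that $E(f)\subseteq P$, $\partial^cf(x)=B^*(0,1)$ for $x\in P$, and*

$$f(z)\ge u(z):=\min_{y\in P}\big(g(y)+\|z-y\|\big)\qquad\forall z\in X.\tag{5}$$

**Proof.** Take an exhausting sequence $(V_k)_{k\ge1}$ and numbers $\delta_k$ decreasing strictly to zero such that (4) holds in $P$ for $V_k$ and $\delta_k$. Put $\varepsilon_k:=\delta_{k+1}/k$ and

$$N_k(v):=\Big(1+\frac1k\Big)\|v\|+\frac2c\,d(v,V_k),\qquad u_k(z):=\min_{y\in P}\big(g(y)+N_k(z-y)\big).$$

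The norms $N_k$ decrease pointwise to $\|\cdot\|$. Hence $u_k\downarrow u$, and $u_k=u=g$ on $P$. For a finite net $P_k\subseteq P$ and $\tau_k>0$, define

$$f_k(z):=-\tau_k\log\sum_{y\in P_k}\exp\Big(-\frac{g(y)+N_k(z-y)}{\tau_k}\Big)-2\varepsilon_k .$$

The logarithmic term differs from the minimum over $P_k$ by at most $\tau_k\log|P_k|$. Choosing first a fine net and then a small $\tau_k$, we obtain

$$u_k-3\varepsilon_k\le f_k\le u_k-\varepsilon_k,\qquad|f_k(z)-f_k(z')|\le N_k(z-z').\tag{6}$$

Thus $f:=\sup_kf_k$ is Lipschitz and $u\le f\le u_1$. This gives (5) and $f=g$ on $P$.

Consider first a point $x\in P$. By (6), $f_k(x)<f(x)$ for each $k$. For every $m$, therefore, $f=\sup_{k\ge m}f_k$ near $x$, and so $f^0(x;h)\le N_m(h)$. Letting $m\to\infty$, we get $f^0(x;h)\le\|h\|$.

For the opposite estimate, let $\|v\|\le\delta_k/4$, $y\in P$ and $\ell:=\|x-y\|$. If $\ell\le\delta_k$, then (4) gives

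$$g(y)+N_k(x+v-y)\ge g(x)-\frac\ell2+\|v\|-\ell+\frac2c\big(c\ell-d(v,V_k)\big).$$

If $\ell>\delta_k$, the left-hand side is at least $g(x)+\ell/2-\|v\|\ge g(x)+\|v\|$. Consequently,

$$u_k(x+v)\ge g(x)+\|v\|-\frac2c\,d(v,V_k).$$

For $\|h\|=1$ and $\delta_{k+1}/4<t\le\delta_k/4$, it follows from (6) that

$$\frac{f(x+th)-f(x)}t\ge1-\frac2c\,d(h,V_k)-\frac{12}k.$$

The right-hand side tends to $1$ as $t\downarrow0$. Hence $f'(x;\cdot)=f^0(x;\cdot)=\|\cdot\|$, so $f$ is regular at $x$ and $\partial^cf(x)=B^*(0,1)$.

Now let $z\notin P$. Since $u_k(z)\ge u(z)+d(z,P)/k$ and $k\varepsilon_k\to0$, we have $f(z)>u(z)$. Choose $m$ with $u_m(z)<f(z)$. On a neighborhood of $z$ one has $f_k\le u_m<f$ for all $k\ge m$, and there $f=\max_{k<m}f_k$.

Each $f_k$ has the form $\Psi(\psi_1,\dots,\psi_s)$, where the $\psi_i$ are convex and Lipschitz and $\Psi$ is $C^1$ with nonnegative partial derivatives. So $f$ is regular at $z$ ([7], Th. 2.3.9 and Prop. 2.3.12). Expanding $\Psi$ to first order and using $\psi_i(z+v)-\psi_i(z)\ge\psi_i'(z;v)$, we also find

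$$f_k(z+v)\ge f_k(z)+f_k'(z;v)-o(\|v\|).$$

Taking the maximum over the active indices gives the same inequality for $f$. If $z$ belonged to $E(f)$, it would then be a sharp local minimizer by Lemma 3.1, and (1) would hold at $z$. Hence $z\notin E(f)$. ■

To destroy calmness, we add local minima whose values lie just above the reference level. This is the mechanism of [9], Example 3.8. Here it has to work for all points and all levels at once.

**Theorem 3.4** *Let $X$ be separable and infinite dimensional, let $S\subseteq X$ be nonempty, compact and evasive, and let $g:S\to\mathbb R$ be Lipschitz. Then there are $R>0$ and a Lipschitz, everywhere regular function $f:X\to\mathbb R$ with*

$$E(f)=S,\qquad f|_S=g,\qquad\partial^cf(x)=B^*(0,R)\quad\forall x\in S.$$

*If $g=0$, one can also achieve $f\ge0$ and $M_f(0)=S$.*

**Proof.** After scaling, assume $\operatorname{Lip}g\le1/20$. Fix an exhausting sequence $(V_n)$, and put $r_1:=1/8$ and $r_{n+1}:=r_n^2$. Let $S_n\subseteq S$ be a finite $r_n^2$-net, and let $U_n:=\operatorname{span}(V_n\cup S_n)$. Choose unit vectors $e_{n,a}$ ($a\in S_n$) successively, each at distance $1$ from the span of $U_n$ and of the preceding ones. Define

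$$Q_n:=\{a+r_ne_{n,a}\mid a\in S_n\},\qquad P:=S\cup\bigcup_nQ_n.$$

The set $P$ is compact. Every point of $S\cup\bigcup_{m>n}Q_m$ lies within $2r_n^2$ of $U_n$. Together with the choice of the vectors, this gives

$$d(z-y,U_n)\ge r_n/2\tag{7}$$

whenever $z\in Q_n$ and $y$ belongs to $S$, to $Q_n\setminus\{z\}$, or to some $Q_m$ with $m>n$. In particular, the sets $S,Q_1,Q_2,\dots$ are disjoint, and each $z\in Q_n$ has distance at least $r_n/2$ from the rest of $P$.

We check that $P$ is evasive. Let $c$ be the constant of $S$, fix $k$, and take $z,y$ as in (7) with $\ell:=\|z-y\|$ small. Since $\ell\ge r_n/2$, we then have $n\ge k$. If $\ell\le8r_n/c$, (7) gives $d(z-y,V_k)\ge c\ell/16$. Otherwise, $z-y$ differs by at most $2r_n<c\ell/4$ from a chord of $S$ of length between $3\ell/4$ and $5\ell/4$. In that case (4) gives $d(z-y,V_k)\ge c\ell/2$.

Extend $g$ to $P$ by $g(a+r_ne_{n,a}):=g(a)+r_n^2$. For all pairs as in (7), the bound $r_n\le2\ell$ yields

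$$|g(z)-g(y)|\le\frac{\ell+2r_n}{20}+r_n^2\le\frac\ell2.$$

Let $f$ be the extension provided by Lemma 3.3. If $z\in Q_n$, $y\in P\setminus\{z\}$ and $\|v\|\le r_n/8$, then

$$g(y)+\|z+v-y\|\ge g(z)+\tfrac12\|z-y\|-\|v\|\ge g(z)+\|v\|.$$

By (5), it follows that

$$f(z+v)\ge f(z)+\|v\|\qquad\forall z\in Q_n\quad\forall v\in B(0,r_n/8).\tag{8}$$

So the points of $Q_n$ are sharp local minimizers, and $E(f)\subseteq S$.

Conversely, let $x\in S$. Choose $a\in S_n$ with $\|x-a\|\le r_n^2$ and put $z_n:=a+r_ne_{n,a}$. Then $z_n\to x$ and $0<f(z_n)-f(x)\le2r_n^2$. On the other hand, (8) shows that $d(z_n,M_f(f(x)))\ge r_n/8$. This contradicts (1), so $x\in E(f)$. The last assertion follows from (5). ■

Two classical embeddings now produce large failure sets.

**Example 3.5** The indicator functions form an evasive subset of $L^p[0,1]$, $1\le p<\infty$. Indeed, let $w$ be a difference of two of them, and let $v$ be a nearest point to $w$ in a finite dimensional subspace $V$. Then $\|v\|\le2\|w\|$, and $I:=\{w\ne0\}$ has measure $\|w\|^p$. If $\|w\|$ is small, compactness of the unit sphere of $V$ gives $\|v\mathbf 1_I\|\le\|v\|/4$. Hence $\|w-v\|\ge\|w\|/2$. For $p=1$, it follows that $\{\mathbf 1_{[0,t]}\mid0\le t\le1\}$ is a failure set isometric to an interval.

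**Example 3.6** Every nonempty compact metric space $K$ is bi-Lipschitz equivalent to a failure set in $c_0$. We use coordinates in the manner of Aharoni [1]. Assume $\operatorname{diam}K\le1$, and take a finite $2^{-k-2}$-net for each $k\ge1$. Let the $k$-th block of coordinates of $\iota(x)$ consist of the numbers $\max\{0,2^{-k}-d(x,a)\}$, with $a$ running through this net. Then $\iota:K\to c_0$ is $1$-Lipschitz. If $2^{-k}<d(x,y)\le2^{-k+1}$, the coordinate belonging to a net point nearest to $x$ differs at $x$ and $y$ by at least $2^{-k-1}\ge d(x,y)/4$. So $\iota$ is bi-Lipschitz, and $\iota(K)$ satisfies (4) with $c=1/4$ for the span of any finite number of blocks.

## 4 Rectifiable failure sets and the Radon–Nikodým property

Neither $L^1[0,1]$ nor $c_0$ has the RNP. In this section we show that this is precisely why their failure sets can contain rectifiable pieces. We use the following result of Huff and Morris [11]. If $X$ lacks the RNP, there are a nonempty closed bounded convex set $D$ and $\beta>0$ such that no nonempty slice $\{x\in D\mid\langle x^*,x\rangle>t\}$ is covered by finitely many balls of radius $\beta$. The next lemma is a version of the usual construction of a bush.

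**Lemma 4.1** *Let $X$ be separable and lack the RNP. Then there are $\alpha\in(0,1)$, an exhausting sequence $(V_k)_{k\ge0}$ and nonempty finite sets $H_k\subseteq V_k\cap B(0,1)$ with the following properties. All points of $H_{k+1}$ have distance at least $\alpha$ from $V_k$. Each $x\in H_k$ is the arithmetic mean of a finite list of points of $H_{k+1}$, called its children.*

**Proof.** We may assume $D\subseteq B(0,1/2)$ and $\beta=3\alpha$ with $\alpha<1/2$. For finite dimensional $V$, the set $\{y\in D\mid d(y,V)<2\alpha\}$ is covered by finitely many balls of radius $3\alpha$, so it contains no slice. By separation, $D$ is the closed convex hull of $\{y\in D\mid d(y,V)\ge2\alpha\}$.

Put $D_k:=D+B(0,\alpha(1-2^{-k}))\subseteq B(0,1)$, and let $H_0$ consist of one point of $D$. Given $H_k\subseteq D_k$, let $V_k$ be spanned by the previous subspaces, by $H_k$ and by the $k$-th term of a fixed dense sequence. For $x\in H_k$ there are $y_1,\dots,y_m\in D$, not necessarily distinct, with $d(y_i,V_k)\ge2\alpha$ and with a mean $\bar y$ satisfying $\|x-\bar y\|\le\alpha(1-2^{-k-1})$. Take the points $y_i+x-\bar y\in D_{k+1}$ as the children of $x$, and let $H_{k+1}$ be the set of all children. ■

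A bush classically yields a Lipschitz curve without derivatives. We need more, namely control of all short chords over a set of positive measure. For this reason, the children will be inserted sparsely.

**Theorem 4.2** *If $X$ has the RNP, then $E(f)$ is purely unrectifiable for every locally Lipschitz $f:X\to\mathbb R$. If $X$ is separable and lacks the RNP, then there is a Lipschitz, everywhere regular $f$ such that $E(f)$ is bi-Lipschitz equivalent to a compact subset of $\mathbb R$ of positive measure.*

**Proof.** Let $X$ have the RNP, and let $\gamma:C\to E(f)$ be Lipschitz, where $C\subseteq\mathbb R$. Extend $\gamma$ to a Lipschitz map $\mathbb R\to X$. At almost every $t\in C$, both $\gamma$ and $f\circ\gamma$ are differentiable, and hence

$$f'(\gamma(t);\gamma'(t))+f'(\gamma(t);-\gamma'(t))=0.$$

Lemma 3.1 forces $\gamma'(t)=0$. A Lipschitz curve maps null sets, and the set where its derivative vanishes, to $\mathcal H^1$-null sets. Thus $\mathcal H^1(\gamma(C))=0$.

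For the second assertion, apply Lemma 4.1. Let $x\in H_{k+1}$, let $x'$ be a child of $x$, and let $p=x+\lambda(x'-x)$ with $\lambda\in[0,1]$. Then $d(p,V_k)\ge\alpha-2\lambda$, and also $d(p,V_k)\ge d(p,V_{k+1})\ge\lambda\alpha$. Therefore

$$d(p,V_k)\ge\alpha^2/4\qquad\forall p\in[x,x'].\tag{9}$$

Put $\theta:=\alpha^2/80$. We construct finite partitions $\mathcal P_n$ of $[0,1]$ into intervals, and functions $h_n$ which are constant on these intervals and take values in $\bigcup_kH_k$. Write $\gamma_n(t):=\int_0^th_n$. Start with the trivial partition and a value in $H_0$.

Given $\mathcal P_n$, choose $\rho_n>0$, smaller than its predecessors, such that the points within $\rho_n$ of the endpoints of $\mathcal P_n$ form a set $W_n$ of measure at most $2^{-n-2}$. Let $h_n=x$ on $I\in\mathcal P_n$, and let $x_1,\dots,x_m$ be the children of $x$. Divide $I$ into $Nm$ equal cells. Divide each cell into a left part of relative length $\theta$ and a right part. Let $h_{n+1}$ equal $x$ on the right parts and run cyclically through $x_1,\dots,x_m$ on the left parts. All these parts together form $\mathcal P_{n+1}$.

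The functions $h_{n+1}$ and $h_n$ have the same integral over each cycle of $m$ cells. Taking $N$ large, we can thus ensure $\sup\|\gamma_{n+1}-\gamma_n\|\le\theta2^{-n-1}\rho_n$. The limit $\gamma$ of the $\gamma_n$ is $1$-Lipschitz and satisfies $\sup\|\gamma-\gamma_n\|\le\theta\rho_n$.

The sets $H_k$ are disjoint, so $h_n(t)\in H_{k_n(t)}$ defines an index $k_n(t)$, which is nondecreasing in $n$. The set where $k_{n+j}=k_n$ has measure $(1-\theta)^j$. Hence $k_n\to\infty$ almost everywhere. By Egorov's theorem, this convergence is uniform on some compact set $C\subseteq[0,1]\setminus\bigcup_nW_n$ of positive measure.

Let $s<t$ belong to $C$. Let $n$ be the last index for which they lie in a common interval of $\mathcal P_n$, and let $x$ be the value of $h_n$ on that interval. Then $t-s\ge\rho_{n+1}$. So $n$ is large if $t-s$ is small, and the quotient $(\gamma(t)-\gamma(s))/(t-s)$ lies within $2\theta$ of the mean of $h_{n+1}$ over $[s,t]$.

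If $[s,t]$ meets at most one left part, this mean lies on a segment from $x$ to one of its children. If it meets $j\ge2$ left parts, it contains $j-1$ right parts. The left parts then fill a proportion of at most $j\theta/((j-1)(1-\theta))\le4\theta$, and the mean lies within $8\theta$ of $x$. In both cases, provided $k:=k_n(s)\ge1$, (9) gives

$$d(\gamma(t)-\gamma(s),V_{k-1})\ge\Big(\frac{\alpha^2}4-10\theta\Big)(t-s)=\frac{\alpha^2}8(t-s).$$

Here $k\to\infty$ uniformly as $t-s\to0$. Replace $C$ by a compact subset of positive measure and small diameter. Then $\gamma$ is bi-Lipschitz on $C$, and $\gamma(C)$ is evasive. Theorem 3.4 completes the proof. ■

## 5 Purely unrectifiable compact sets as failure sets

We turn to the question whether pure unrectifiability is the only restriction. Some change of variables must be allowed, since by Lemma 3.1 a Cantor set on a line is never a failure set.

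The first two lemmas flatten linear maps near a purely unrectifiable set. The idea comes from the width functions of Alberti, Csörnyei and Preiss [2], and was developed for metric spaces by Bate [4] and by Aliaga, Gartland, Petitjean and Procházka [3]. We prove the versions needed here. In both lemmas, $K\subseteq Z$ is nonempty, compact and purely unrectifiable.

**Lemma 5.1** *Let $z^*\in Z^*$ with $\|z^*\|\le1$, let $\eta\in(0,1)$, and let $U\supseteq K$ be open. Then there is a $2$-Lipschitz function $r:Z\to[-\eta,\eta]$, whose closed support lies in $U$, such that $\operatorname{lip}(r-z^*)\le\eta$ on a neighborhood of $K$.*

**Proof.** Choose $\beta\in(0,\eta)$ with $K_{2\beta}\subseteq U$. For $\delta>0$, call a segment *cheap* if it lies in $K_\delta$. The *cost* of a polygonal path is the sum of the lengths of its segments, where cheap segments are weighted by $\eta$. Let $\varphi_\delta(z)$ be the infimum of $\langle z^*,y\rangle+\text{cost}$ over all $y\in K$ and all paths from $y$ to $z$. Then $\varphi_\delta$ is $1$-Lipschitz, $\operatorname{lip}\varphi_\delta\le\eta$ on $K_\delta$, and $\varphi_\delta\le z^*$ on $K$.

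We claim that $\varphi_\delta>z^*-\beta$ on $K$ for some $\delta$. Otherwise, there are $\delta_n\downarrow0$ and paths from $y_n\in K$ to $x_n\in K$ whose costs satisfy

$$c_n\le\langle z^*,x_n-y_n\rangle-\beta/2.\tag{10}$$

Replacing two consecutive segments which are not cheap by a single one does not increase the cost. So we may assume that all vertices lie in $K_{\delta_n}$. The paths then lie within $\delta_n$ of the compact set $\overline{\operatorname{conv}}\,K$, and their lengths are at most $L:=\operatorname{diam}K/\eta$. Parametrize them by arc length and extend them constantly to $[0,L]$. By the Arzelà–Ascoli theorem, we may assume that they converge uniformly to a Lipschitz curve $\gamma$.

Put $w:=z^*\circ\gamma$ and $O:=\{t\mid\gamma(t)\notin K\}$. As $K$ is purely unrectifiable, $w$ maps $[0,L]\setminus O$ to a null set. Hence $w'=0$ almost everywhere outside $O$. Let $I\subseteq O$ be a finite union of disjoint compact intervals. For large $n$, the $n$-th path avoids $K_{\delta_n}$ on $I$, so its length on $I$ is at most $c_n$. Thus $\int_Iw'\le\liminf c_n$. Exhausting $O$ by such sets gives

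$$\lim_n\langle z^*,x_n-y_n\rangle=\int_Ow'\le\liminf_nc_n,$$

contrary to (10).

With $\delta$ as in the claim, put $b:=\max\{0,\beta-d(\cdot,K)\}$ and

$$r:=\max\{-b,\min\{z^*-\varphi_\delta,b\}\}.$$

This function is $2$-Lipschitz, satisfies $|r|\le b$, and equals $z^*-\varphi_\delta$ near $K$. ■

**Lemma 5.2** *For each finite rank operator $T:Z\to Z$ and each $\eta>0$, there is a map $\varphi:Z\to T(Z)$ such that $\operatorname{Lip}\varphi\le\|T\|+\eta$, $\sup\|\varphi-T\|\le\eta$, and $\operatorname{lip}\varphi\le\eta$ on a neighborhood of $K$.*

**Proof.** Write $T=\sum_{i=1}^n\langle z_i^*,\cdot\rangle v_i$ with $\|z_i^*\|\le1$. Put $s:=\sum_i\|v_i\|$ and take an integer $m\ge\max\{2,4s/\eta\}$. List the operators $\langle z_i^*,\cdot\rangle v_i/m$ cyclically, $m$ times over, as $R_j=\langle y_j^*,\cdot\rangle w_j$ ($1\le j\le mn$). The remainders $T_j:=T-R_1-\dots-R_j$ satisfy $\|T_j\|\le\|T\|+s/m$ and $T_{mn}=0$.

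Starting with $U_0:=Z$, apply Lemma 5.1 repeatedly. This yields decreasing open sets $U_j\supseteq K$ and $2$-Lipschitz functions $r_j$, supported in $U_{j-1}$, with $|r_j|\le1/m$ and with $\operatorname{lip}(r_j-y_j^*)\le1/m$ on $U_j$. Put $\varphi:=T-\sum_jr_jw_j$, so that $\sup\|\varphi-T\|\le s/m$. Near a point $z\in U_j\setminus U_{j+1}$, one has

$$\varphi=T_j-\sum_{i\le j}(r_i-y_i^*)w_i-r_{j+1}w_{j+1},$$

and therefore $\operatorname{lip}\varphi(z)\le\|T\|+4s/m$. On $U_{mn}$, only the middle sum remains, and $\operatorname{lip}\varphi\le s/m$. ■

Write $Z\prec X$ if there is $\kappa\in(0,1]$ with the following property. For each finite dimensional subspace $F\subseteq Z$ and each closed subspace $Y\subseteq X$ of finite codimension, some linear map $J:F\to Y$ satisfies $\kappa\|v\|\le\|Jv\|\le\|v\|$ for all $v\in F$.

The next lemma sends different scales of $K$ into different subspaces of $X$, a device familiar from metric embedding theory (see, e.g., [5]). Flattening ensures that only two scales contribute appreciably to any one chord.

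**Lemma 5.3** *Let $X$ be separable, let $Z$ have the BAP, and assume $Z\prec X$. Let $K\subseteq Z$ be nonempty, compact and purely unrectifiable, let $A:Z\to X$ be a bounded linear operator, and let $\varepsilon>0$. Then there is $G:Z\to X$ with $\operatorname{Lip}G\le\varepsilon$ and $\sup\|G\|\le\varepsilon$ such that $\Phi:=A+G$ is bi-Lipschitz on $K$ and $\Phi(K)$ is evasive.*

**Proof.** Let $\lambda$ be a BAP constant of $Z$ and put $\Lambda:=\lambda+1$. Fix $\varepsilon_0=\delta_0>\operatorname{diam}K$. Choose $\sigma>0$ and then $\theta\in(0,1/4]$ such that

$$17\Lambda\sigma\le\varepsilon,\qquad12\Lambda\varepsilon_0\sigma\le\varepsilon,\qquad\theta(8\sigma+\|A\|)\le\sigma\kappa^2/108.$$

Put $\eta_k:=\theta2^{-k}$, and let $\varphi_0$ be a constant map with value in $K$. For $k\ge1$, set $\varepsilon_k:=\eta_k\delta_{k-1}$. The BAP and Lemma 5.2 give a $\Lambda$-Lipschitz map $\varphi_k:Z\to Z$ with finite dimensional range, and a number $\delta_k\in(0,\varepsilon_k]$, such that

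$$\|\varphi_k(x)-x\|\le\varepsilon_k\quad\forall x\in K,\qquad\operatorname{lip}\varphi_k\le\eta_k\ \text{ on }K_{\delta_k}.\tag{11}$$

These relations also hold for $k=0$. Let $Z_k$ be the span of the ranges of $\varphi_0,\dots,\varphi_{k+1}$. Define $g_k:Z\to Z_k$ by

$$g_k:=\chi_k\,(\varphi_{k+1}-\varphi_k),\qquad\chi_k:=\min\{1,\max\{0,2-d(\cdot,K)/\varepsilon_k\}\}.$$

On the support of $\chi_k$, we have $\|\varphi_{k+1}-\varphi_k\|\le2\varepsilon_k+4\Lambda\varepsilon_k\le6\Lambda\varepsilon_k$. Hence $\sup\|g_k\|\le6\Lambda\varepsilon_k$ and $\operatorname{Lip}g_k\le8\Lambda$. Moreover, $\operatorname{lip}g_k(z)$ is at most $2\eta_k$ if $d(z,K)<\delta_{k+1}$, and is zero if $d(z,K)>2\varepsilon_k$. Since $2\varepsilon_{k+2}<\delta_{k+1}$, for each $z$ at most two indices fall under neither case. Thus

$$\sum_k\operatorname{lip}g_k(z)\le16\Lambda+4\theta\le17\Lambda\qquad\forall z\in Z.\tag{12}$$

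Each finite dimensional $V\subseteq X$ admits a closed subspace $Y$ of finite codimension with $d(y,V)\ge\|y\|/3$ on $Y$. Indeed, take the common kernel of finitely many functionals of norm one whose maximum is at least $\|v\|/2$ at each $v\in V$. Using $Z\prec X$, we can therefore choose inductively an exhausting sequence $(V_k)_{k\ge0}$ and linear maps $J_k:Z_k\to V_{k+1}$ with

$$AZ_{k+1}\subseteq V_k,\qquad\|J_k\|\le1,\qquad d(J_kv,V_k)\ge\frac\kappa3\|v\|\quad\forall v\in Z_k.\tag{13}$$

Put $G:=\sigma\sum_kJ_kg_k$. The series converges uniformly, and $\sup\|G\|\le12\Lambda\varepsilon_0\sigma\le\varepsilon$. By (12), its partial sums are $\varepsilon$-Lipschitz, and hence so is $G$.

Let $x\ne y$ belong to $K$. Put $\ell:=\|x-y\|$ and write $\Delta\psi:=\psi(x)-\psi(y)$. Choose $k\ge1$ with $\delta_k\le\ell<\delta_{k-1}$. By (11),

$$\|\Delta\varphi_j\|\le\eta_j\ell\quad(j\le k-1),\qquad\|\Delta\varphi_j-(x-y)\|\le2\eta_j\ell\quad(j\ge k+1).$$

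With $a:=\Delta g_{k-1}$ and $b:=\Delta g_k$, it follows that

$$\sum_{j\ne k-1,k}\|\Delta g_j\|\le8\theta\ell,\qquad\|a\|+\|b\|\ge\frac\ell2,\qquad d(A(x-y),V_{k-1})\le\theta\|A\|\ell.$$

The last estimate uses $A\Delta\varphi_{k+1}\in AZ_k\subseteq V_{k-1}$.

Let $q:=d(J_{k-1}a+J_kb,V_{k-1})$. By (13), $q\ge\frac\kappa3\|a\|-\|b\|$. Since $J_{k-1}a\in V_k$, we also have $q\ge\frac\kappa3\|b\|$. Hence $\|a\|+\|b\|\le27q/\kappa^2$, so that $q\ge\kappa^2\ell/54$. Altogether,

$$d(\Phi(x)-\Phi(y),V_{k-1})\ge\Big(\frac{\sigma\kappa^2}{54}-8\sigma\theta-\theta\|A\|\Big)\ell\ge\frac{\sigma\kappa^2}{108}\,\ell.$$

As $\Phi$ is Lipschitz, it is bi-Lipschitz on $K$. Since $k\to\infty$ when $\ell\to0$, the set $\Phi(K)$ is evasive. ■

For a converse, we use Ribe's theorem in the following form ([16]; see also [8]). If all finite subsets of a finite dimensional normed space $F$ embed into an infinite dimensional Banach space $Y$ with distortion at most $\Theta$, then $F$ embeds linearly into $Y$ with distortion at most $2\Theta$.

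**Lemma 5.4** *Let $X$ be separable and infinite dimensional. Suppose that each compact $K\subseteq X$ with $\mathcal H^1(K)=0$ has a bi-Lipschitz embedding into $E(f)$ for some locally Lipschitz $f:X\to\mathbb R$. Then $X\prec X$.*

**Proof.** Let $F_j$ consist of the first $j$ terms of a dense sequence in $X$. Choose $t_j>0$ with $t_jF_j\subseteq B(0,2^{-j}/j!)$, and put

$$K:=\Big\{\sum_jt_ja_j\ \Big|\ a_j\in F_j\Big\}.$$

This compact set is covered by $j!$ sets of diameter at most $2^{1-j}/j!$, so $\mathcal H^1(K)=0$. Each nonempty relatively open subset of $K$ contains a translate of $t_jF_j$ for all large $j$.

Let $\Psi:K\to E(f)$ be bi-Lipschitz, and use the sets of Lemma 3.1. By Baire's theorem, some $\Psi^{-1}(E_n)$ is not meager in $K$. Fix this $n$. For each finite dimensional $V$, some $\Psi^{-1}(E_{n,m})$ is then dense in a nonempty relatively open set $O\subseteq K$. Shrinking $O$, we may assume $\operatorname{diam}\Psi(O)\le1/(2m)$. By continuity, the inequality in (3) holds on all of $\Psi(O)$.

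Now restrict $\Psi$ to a homothetic copy of $F_j$ in $O$, and rescale. We obtain a constant $c>0$, independent of $j$ and $V$, and a map $\psi:F_j\to X$ which vanishes on $F_1$ and satisfies

$$c\|a-b\|\le d(\psi(a)-\psi(b),V)\le\|\psi(a)-\psi(b)\|\le\|a-b\|\qquad\forall a,b\in F_j.$$

Fix $j$ and a closed subspace $Y$ of finite codimension. Choose such maps $\psi_1,\psi_2,\dots$ successively, taking for $V$ the span of the ranges of the earlier ones. Each difference $\psi_{i'}-\psi_i$ with $i<i'$ has distortion at most $2/c$. The maps $\psi_i$ are uniformly bounded and $X/Y$ has finite dimension, so some of these differences take all their values arbitrarily close to $Y$. Hence $F_j$ embeds into $Y$ with distortion at most $3/c$. By density, every finite subset of $X$ embeds into $Y$ with distortion at most $4/c$. Ribe's theorem gives $X\prec X$. ■

**Theorem 5.5** *Let $X$ be separable and infinite dimensional. For a nonempty compact set $K\subseteq X$, consider the following statements.*

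*(a) $K$ is purely unrectifiable.*

*(b) $K$ has a bi-Lipschitz embedding into $E(f)$ for some locally Lipschitz $f:X\to\mathbb R$.*

*(c) For each $\varepsilon\in(0,1)$ there is a bi-Lipschitz homeomorphism $\Phi$ of $X$, with $\operatorname{Lip}(\Phi-\mathrm{id})\le\varepsilon$ and $\sup\|\Phi-\mathrm{id}\|\le\varepsilon$, having the following property. For every Lipschitz $g:K\to\mathbb R$, some Lipschitz, everywhere regular $f:X\to\mathbb R$ satisfies*
$$E(f)=\Phi(K)\qquad\text{and}\qquad f\circ\Phi=g\ \text{ on }K.$$

*If $X$ has the RNP and the BAP and satisfies $X\prec X$, then (a), (b) and (c) are equivalent. Conversely, if (a) and (b) are equivalent for all $K$, then $X$ has the RNP and satisfies $X\prec X$.*

**Proof.** Clearly (c) implies (b), and (b) implies (a) by Theorem 4.2. Assume (a), and apply Lemma 5.3 with $Z=X$ and $A=\mathrm{id}$. Since $\varepsilon<1$, the contraction principle shows that $\Phi$ is a bi-Lipschitz homeomorphism of $X$. Theorem 3.4, applied to $\Phi(K)$ and $g\circ\Phi^{-1}$, gives (c). The converse follows from Theorem 4.2 and Lemma 5.4. ■

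**Corollary 5.6** *Statements (a), (b) and (c) are equivalent in $\ell^p$ for $1\le p<\infty$ and in $L^p[0,1]$ for $1<p<\infty$.*

**Proof.** These spaces have the RNP and the BAP, and they contain $\ell^p$ isometrically. Their finite dimensional subspaces embed almost isometrically into $\ell^p$. Every closed subspace of finite codimension in $\ell^p$ contains almost isometric copies of $\ell^p$. Hence $X\prec X$. ■

The next consequence needs none of the geometric assumptions of Theorem 5.5.

**Corollary 5.7** *Let $X$ be separable and infinite dimensional.*

1. *For each nonempty compact metric space, there is a Lipschitz, everywhere regular $f\ge0$ on $X$ such that $E(f)=M_f(0)$ is homeomorphic to that space.*
2. *There are a Lipschitz, everywhere regular $f$ on $X$ and an arc $\Gamma:[0,1]\to X$ such that $E(f)=\Gamma([0,1])$ and $f(\Gamma(t))=t$ for all $t$.*

**Proof.** Put $Z:=L^2[0,1]$. By Dvoretzky's theorem, $Z\prec X$. A nonempty compact set $K\subseteq Z$ of indicator functions is a failure set in $Z$ by Example 3.5 and Theorem 3.4. So it is purely unrectifiable by Theorem 4.2. Lemma 5.3 with $A=0$ gives an evasive bi-Lipschitz copy of $K$ in $X$, to which Theorem 3.4 applies.

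For the first assertion, embed the given space topologically into $[0,1]^{\mathbb N}$. Then send $(t_n)$ to the indicator function of $\bigcup_{n\ge1}[2^{-n},2^{-n}(1+t_n)]$, and take $g=0$. For the second, take $K=\{\mathbf 1_{[0,t]}\mid0\le t\le1\}$ and $g(\mathbf 1_{[0,t]}):=t$. This function is Lipschitz because $|s-t|\le|s-t|^{1/2}$. ■

The second assertion recalls Whitney's function which is not constant on an arc of critical points [18]. Here, zero is even an interior point of the subdifferential all along the arc, and yet no point $\Gamma(t)$ with $t>0$ is a local minimizer.

Finally, the condition $X\prec X$ can fail in a reflexive space with a basis. The example is an asymptotically Hilbertian space of the type considered by Johnson [12].

**Example 5.8** Let $X$ be the $\ell^2$-sum of the spaces $X_n:=(\mathbb R^{k_n},\|\cdot\|_{p_n})$, where $p_n\downarrow2$ and $k_n^{1/2-1/p_n}\to\infty$. By Clarkson's inequality, the sum $Y_m$ of the $X_n$ with $n\ge m$ satisfies

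$$\|x+y\|^2+\|x-y\|^2\le2^{2-2/p_m}\big(\|x\|^2+\|y\|^2\big).$$

In the limit $m\to\infty$, this inequality characterizes Euclidean norms. Fix a dimension $d$. By compactness of the family of $d$-dimensional normed spaces, for large $m$ all $d$-dimensional subspaces of $Y_m$ are $2$-isomorphic to Euclidean space. So $X\prec X$ would bound the Banach–Mazur distances of all $X_n$ from Euclidean spaces by $2/\kappa$. These distances equal $k_n^{1/2-1/p_n}$, a contradiction. By Lemma 5.4, $X$ contains a compact set of zero length which has no bi-Lipschitz copy in any failure set in $X$.

## 6 Conclusion

For regular Lipschitz inequalities in a space with the RNP, the boundary criterion retains an almost everywhere validity: along each rectifiable curve, (2) implies (1) outside a set of zero length. Among separable spaces, this statement characterizes the RNP. In the spaces of Corollary 5.6, no stronger bi-Lipschitz invariant restriction holds for compact failure sets. There is no corresponding statement for almost all right-hand sides in any separable space of infinite dimension.

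Our constructions concern compact sets in separable spaces. We do not know whether every closed purely unrectifiable subset of $\ell^1$ or $\ell^2$ has a bi-Lipschitz copy which is a failure set, nor whether the BAP can be omitted from Theorem 5.5.
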